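# Maximal Deviations of Histograms for Associated Point Processes with Summable Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider histogram and kernel estimators of the Radon–Nikodym derivative between the means of two random measures on a cube, built from a stationary associated sample. The off-diagonal densities of the covariance measures are only required to have summable bounds, with no rate of decrease. Under moment and lag conditions on the atoms, and for windows decreasing at a polynomial rate, we prove the upper bound in the law of the logarithm with its sharp constant, uniformly over boxes and a class of kernels. We then treat simple point processes without repeated locations and with intensity bounded away from zero and infinity. For these, Smirnov's one-sided confidence bands keep at least their nominal asymptotic level, and his limit law holds under an additional decay condition. Examples show that the almost sure rate may be lost if summability is replaced by the bound $o(1/j)$, or if stationarity is dropped.

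**AMS Mathematics Subject Classifications (2020):** 62G05, 62G20, 60F15, 60G55.

**Key words:** association, point process, histogram, law of the logarithm, confidence band.

## 1. Introduction

Many estimation problems for point processes amount to estimating $\mathrm d\mu/\mathrm d\nu$, where $\mu$ and $\nu$ are the means of two random measures. Jacob and Oliveira [12] studied histograms in this framework for associated samples, and Ferrieux [9] studied kernel estimators. The basic hypothesis in [12] splits the covariance measures into a part with bounded density and a part carried by the diagonal. The results there concern fixed points: consistency, and asymptotic normality of the finite-dimensional distributions. Exponential inequalities were set aside, because the one then available, due to Ioannides and Roussas [11], required bounded processes.

For independent samples the error over the whole domain is well understood. Smirnov [20] and Bickel and Rosenblatt [2] found the limit law of the maximal deviation, and with it simultaneous confidence bands. Stute [21] proved the law of the logarithm: for a window of volume $h_n$, the maximal deviation is almost surely asymptotic to $\sqrt{2\log(1/h_n)}$ standard deviations. Einmahl and Mason [8] extended this to regression under moment conditions.

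Under association, uniform rates have been sought mainly for real variables, through exponential inequalities such as those of Oliveira [17], Douge [6] and Doukhan and Neumann [7]. These approach the independent rates when the covariances decrease geometrically, or nearly so. For point processes, Poinas et al. [19] bound the strong mixing coefficients by covariances, but summable covariances do not make their bound between past and future finite.

We prove that the upper bound in the law of the logarithm, with its exact constant, needs no rate of decrease of the off-diagonal covariances (Theorem 3.1). We assume stationarity, summability, conditions on the atoms, and polynomially decreasing windows. The conditions on the atoms are automatic for simple processes that never repeat a location, and the total masses need only two moments. The bound is uniform over boxes, so the partitions may be nonembedded, may change at each observation and may depend on the data.

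For the intensity of such simple processes, bounded above and below, we also prove that each cell has the Gaussian tail at the level that governs the maximum (Theorem 4.1). This validates Smirnov's one-sided bands. We know of no earlier result of either kind for associated point processes. Our results are less complete in the opposite direction. Under summability alone we obtain a lower bound, for simple processes, that is smaller by a factor $\sqrt2$. We obtain equality, and the Gumbel limit, under a polynomial decay condition.

The starting point is to use association in space rather than in time. Distinct parts of a cell of volume $h$ contribute only a fraction $O(h)$ of its variance, which just compensates for the number of cells. This falls slightly short for both theorems, and most of the work consists in gaining the missing factor.

Several ingredients are classical. The comparison of associated and independent sums goes back to Newman [15]; see also Boutsikas and Vaggelatou [4], and Błaszczyszyn and Yogeshwaran [3] for comparisons with the Poisson process. The truncation follows Fuk and Nagaev [10]. The use of positive dependence in the Stein–Chen method is due to Barbour et al. [1]; see also Daly et al. [5].

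## 2. Preliminaries

Let $B=[0,1)^d$ and write $|A|$ for the Lebesgue measure of $A$. The sample $(\xi_i,\eta_i)$, $i\ge1$, is a strictly stationary sequence of pairs of finite random measures on $B$. It is assumed to be associated: any two square integrable nondecreasing functions of finitely many pairs have nonnegative covariance. Put $\nu=\mathbb E\xi_1$, $\mu=\mathbb E\eta_1$ and $\zeta_i=\xi_i+\eta_i$. We suppose that $\mathbb E\zeta_1(B)^2<\infty$ and that, for all Borel sets $A,A'\subset B$:

**(A1)** $\mathbb E\zeta_1(A)\le C|A|$;

**(A2)** for $j\ge0$, $\operatorname{Cov}(\zeta_1(A),\zeta_{1+j}(A'))\le r_j|A||A'|+r_j'|A\cap A'|$, where $r_j,r_j'\ge0$, $\sum r_j<\infty$ and $\sum jr_j'<\infty$;

**(A3)** for some $p>2$ and all $n$, $\mathbb E\sum_{x\in A}\big(\sum_{i\le n}\zeta_i\{x\}\big)^p\le Cn|A|$.

Condition **(A2)** is the decomposition **(M)** of [12], imposed lag by lag. For $j\ge1$, the term $r_j'$ accounts for atoms that reappear at exactly the same location. When these terms vanish, different observations have no common atom and **(A3)** only has to be checked for $n=1$. The letters $C$ and $c$ denote positive constants depending only on $d$ and on the quantities in the assumptions.

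A *weight* is a pair $\varphi=(\varphi_1,\varphi_2)$ of Borel functions on $B$ with absolute values at most 1. It is *carried by* $A$ if it vanishes outside $A$. Define $\|\varphi\|_2^2=\int(\varphi_1^2+\varphi_2^2)$, the signed measures $Y_i=\varphi_1\xi_i+\varphi_2\eta_i$, and
$$S_n(\varphi)=\sum_{i=1}^n\big(Y_i(B)-\mathbb EY_i(B)\big),\qquad v_n(\varphi)=\mathbb E\sum_x\Big(\sum_{i=1}^nY_i\{x\}\Big)^2 .$$

Let $Q$ run over the dyadic cubes of a given side, and let the side tend to zero. By dominated convergence and **(A1)**,
$$\sum_Q\operatorname{Cov}(Y_1(Q),Y_{1+j}(Q))\longrightarrow d_j(\varphi):=\mathbb E\sum_xY_1\{x\}Y_{1+j}\{x\}.$$
Taking $\varphi=(\mathbf 1_A,\mathbf 1_A)$ gives $\mathbb E\sum_{x\in A}\zeta_1\{x\}\zeta_{1+j}\{x\}\le r_j'|A|$, so $|d_j(\varphi)|\le r'_j\|\varphi\|_2^2$ in general. Hence $v=d_0+2\sum_{j\ge1}d_j$ satisfies
$$|v_n(\varphi)-nv(\varphi)|\le C\|\varphi\|_2^2,\qquad 0\le v(\varphi)\le C\|\varphi\|_2^2. \tag{1}$$
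In particular $\sqrt v$ is a seminorm. The form $v$ is the diagonal part of the asymptotic variance.

Given an associated family, we say that $X$ is *dominated* by $\overline X$ if $\overline X+X$ and $\overline X-X$ are square integrable nondecreasing functions of the family. Every 1-Lipschitz function of $X$ is then also dominated by $\overline X$. If each $X_a$ is dominated by $\overline X_a$, the inequalities of Newman [15] give
$$|\operatorname{Cov}(X_a,X_{a'})|\le\operatorname{Cov}(\overline X_a,\overline X_{a'}), \tag{2}$$
$$\Big|\mathbb Ee^{\mathrm iu\sum_aX_a}-\prod_a\mathbb Ee^{\mathrm iuX_a}\Big|\le2u^2\Delta,\qquad \Delta=\sum_{a\ne a'}\operatorname{Cov}(\overline X_a,\overline X_{a'}). \tag{3}$$

If $\varphi$ is carried by $A$, then $X_Q=S_n(\varphi\mathbf 1_Q)$ is dominated by $\sum_{i\le n}\zeta_i(A\cap Q)$. For these variables, **(A2)** gives $\Delta\le Cn|A|^2$. Letting the side of the cubes tend to zero, we find
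$$\operatorname{Var}S_n(\varphi)\le v_n(\varphi)+Cn|A|^2\le Cn|A|. \tag{4}$$

In the next two lemmas, $S=\sum_aX_a$ is a finite sum of centered variables as in (3), and $S^*$ is the sum of independent variables with the same marginal distributions.

**LEMMA 2.1.** *If $\chi''(x)=\int e^{\mathrm iux}M(\mathrm du)$ for a complex measure $M$ of total variation $\|M\|$, then $|\mathbb E\chi(S)-\mathbb E\chi(S^*)|\le2\|M\|\Delta$. In particular, for $y,z>0$,*
$$\mathbb E(|S|-y-2z)_+\le\mathbb E(|S^*|-y)_++4\Delta/z, \tag{5}$$
$$\mathbb E(|S|-2y)_+^2\le\mathbb E(|S^*|-y)_+^2+16\Delta. \tag{6}$$

*Proof.* Write
$$\chi(x)=\chi(0)+\chi'(0)x+\int u^{-2}(1+\mathrm iux-e^{\mathrm iux})\,M(\mathrm du),$$
the integrand being $x^2/2$ at $u=0$, and apply (2) and (3).

The function $\Lambda_z(x)=(1-|x|/z)_+$ is a characteristic function. For (5), take $\chi(0)=\chi'(0)=0$ and
$$\chi''(x)=z^{-1}[\Lambda_z(x-y-z)+\Lambda_z(x+y+z)].$$
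Then $\|M\|\le2/z$ and $(|x|-y-2z)_+\le\chi(x)\le(|x|-y)_+$.

For (6), take instead $\chi''=2(1-2\Lambda_{2y}+\Lambda_y)$. Then $\|M\|\le8$ and $(|x|-2y)_+^2\le\chi(x)\le(|x|-y)_+^2$. □

**LEMMA 2.2.** *Suppose $\sum_a\mathbb EX_a^2\le V$, $\ell\ge1$, $b>0$ and $y\ge\sqrt{2V\ell}+2b\ell$. Then*
$$\mathbb E(|S^*|-y)_+^2\le8y^2e^{-\ell}+2\sum_a\mathbb E(|X_a|-b)_+^2, \tag{7}$$
*and, whenever $0<z\le b'-b$,*
$$\mathbb E(|S^*|-y-z)_+\le2ye^{-\ell}+\frac1z\sum_a\mathbb E\big[(|X_a|-b)_+^2-(|X_a|-b')_+^2\big]. \tag{8}$$

*Proof.* We may take the $X_a$ independent. Write $X_a=X_a'+X_a''+X_a'''$, where $X_a'$ and $X_a'+X_a''$ are the nearest points to $X_a$ in $[-b,b]$ and $[-b',b']$. Let $S',S'',S'''$ be the corresponding centered sums.

The condition on $y$ gives $y^2\ge2\ell(V+by)$. So Bernstein's inequality yields, for $x\ge y$,
$$\mathbb P(|S'|>x)\le2e^{-x^2/(2V+2bx)}\le2e^{-\ell x/y}.$$
Integrating, $\mathbb E(|S'|-y)_+\le2ye^{-\ell}$ and $\mathbb E(|S'|-y)_+^2\le4y^2e^{-\ell}$. Inequality (7) follows by bounding the variance of $S''+S'''$.

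For (8), use $(|S''|-z)_+\le(S'')^2/z$ and $\mathbb E|S'''|\le2\sum_a\mathbb E|X_a'''|$. It remains to note that the bracket in (8) equals $(X_a'')^2+2(b'-b)|X_a'''|$. □

These lemmas give an exponential inequality that needs no blocks in time.

**THEOREM 2.3.** *Suppose* **(A1)–(A3)** *hold. There is a constant $C_0$ such that, if $\varphi$ is a weight carried by $A$, $\ell\ge1$, $y>0$ and $y^2\ge C_0n|A|\ell$, then*
$$\mathbb E(|S_n(\varphi)|-2y)_+^2\le8y^2e^{-\ell}+Cn|A|\big(|A|+(\ell/y)^{p-2}\big).$$

*Proof.* Apply (6) and (7) to the variables $X_Q$, with $b=y/(4\ell)$. Here $\Delta\le Cn|A|^2$, and $V=Cn|A|$ is admissible by (4). So the condition on $y$ holds if $C_0$ is large.

Let $N$ be the restriction of $\sum_{i\le n}\zeta_i$ to $A$. For small enough cubes, $|X_Q|\le N(Q)+b/2$. As their side tends to zero, the cubes with $N(Q)>b/2$ eventually form finitely many decreasing chains. Therefore
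$$\sum_Q(N(Q)-b/2)_+^2\longrightarrow\sum_x(N\{x\}-b/2)_+^2\le(b/2)^{2-p}\sum_xN\{x\}^p .$$
The left side is at most $N(B)^2$, so dominated convergence and **(A3)** finish the proof. □

The last tool is a form of the maximal inequality of Newman and Wright [16].

**LEMMA 2.4.** *If both components of $\varphi$ are nonnegative, then, for $y\ge0$, $z>0$ and $\alpha\in\{1,2\}$,*
$$\mathbb P\Big(\max_{j\le n}|S_j(\varphi)|\ge y+z\Big)\le z^{-\alpha}\,\mathbb E(|S_n(\varphi)|-y)_+^\alpha .$$

*Proof.* Let $F_j=\{\max_{i\le j}S_i\ge y+z\}$. By association, $\mathbb E[(S_{j+1}-S_j)\mathbf 1_{F_j}]\ge0$. Summing over $j<n$ gives $\mathbb E[S_n\mathbf 1_{F_n}]\ge(y+z)\mathbb P(F_n)$, whence $z\mathbb P(F_n)\le\mathbb E[(S_n-y)_+\mathbf 1_{F_n}]$. For $\alpha=2$, apply the Cauchy–Schwarz inequality. The same argument applies to $-S_j$, and the two bounds add up. □

## 3. Almost Sure Convergence of the Estimator

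A *box* is a product of intervals $[a,b)$ contained in $B$. Let $\mathcal K(w)$ be the set of weights of the form
$$\varphi_j=\int\mathbf 1_I\,M_j(\mathrm dI),\qquad j=1,2,$$
where $M_1,M_2$ are signed measures of total variation at most 1 on the boxes contained in one cube of side $w$.

Indicators of boxes have this form. Up to a constant factor, so do the translates and dilations, restricted to $B$, of a compactly supported kernel $K$ of class $C^d$. This follows from $K(x)=\int_{y\le x}\partial_1\cdots\partial_dK(y)\,\mathrm dy$.

The windows have side $w_n$ and volume $h_n=w_n^d$, and satisfy:

**(W)** $h_n$ is nonincreasing, $\inf_n h_{2n}/h_n>0$ and, for some $\kappa>0$ and all large $n$,
$$n^{-1+2/p+\kappa}\le h_n\le n^{-\kappa}.$$

The exponent $1-2/p$ is the one that appears for independent regression samples in [8].

**THEOREM 3.1.** *Suppose the stationary associated sample satisfies* **(A1)–(A3)**, *and* **(W)** *holds. Then, almost surely,*
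$$\limsup_{n\to\infty}\ \sup_{\varphi\in\mathcal K(w_n)}\frac{|S_n(\varphi)|-\sqrt{2n\,v(\varphi)\log(1/h_n)}}{\sqrt{nh_n\log n}}\le0 .$$

We first draw the consequence for the estimator. Let $\overline\xi_n$ and $\overline\eta_n$ be the sample means. For $K\ge0$ put
$$f_n(K)=\frac{\int K\,\mathrm d\overline\eta_n}{\int K\,\mathrm d\overline\xi_n},\qquad \overline f(K)=\frac{\int K\,\mathrm d\mu}{\int K\,\mathrm d\nu},$$
with $f_n(K)=0$ if its denominator vanishes. The histogram of [12] corresponds to $K=\mathbf 1_I$. By the bounds on the $d_j$, there are bounded functions $\gamma^{\xi\xi},\gamma^{\xi\eta},\gamma^{\eta\eta}$ such that
$$v(\varphi)=\int\big(\gamma^{\xi\xi}\varphi_1^2+2\gamma^{\xi\eta}\varphi_1\varphi_2+\gamma^{\eta\eta}\varphi_2^2\big).$$

**COROLLARY 3.2.** *In addition to the assumptions of Theorem 3.1, suppose that $\mu\ll\nu$ and that $\nu$ has a density $f_\nu$ bounded away from zero. Suppose that $f=\mathrm d\mu/\mathrm d\nu$, $f_\nu$ and the three functions $\gamma$ are uniformly continuous, and put*
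$$\sigma^2=(\gamma^{\eta\eta}-2f\gamma^{\xi\eta}+f^2\gamma^{\xi\xi})/f_\nu^2.$$
*Then, for each $a>0$, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{s,K}\left[\frac{\|K\|_1}{\|K\|_2}\sqrt{\frac{n}{2\log(1/h_n)}}\;\big|f_n(K)-\overline f(K)\big|-\sigma(s)\right]\le0 .$$
*The supremum is over all $K\ge0$ with $(K,0)\in\mathcal K(w_n)$ and $\|K\|_1\ge ah_n$, and all $s\in B$ within distance $w_n$ of the support of $K$.*

*Proof.* Let $\varphi=(-\overline f(K)K,K)$, which belongs to $\mathcal K(w_n)$ after division by $1+\sup f$. Uniformly in $s$ and $K$,
$$S_n(\varphi)=n\big(f_n(K)-\overline f(K)\big)\int K\,\mathrm d\overline\xi_n,\qquad v(\varphi)=\big(\sigma^2(s)f_\nu^2(s)+o(1)\big)\|K\|_2^2,$$
provided $\int K\,\mathrm d\overline\xi_n>0$. Theorem 3.1 applied to $(K,0)$ gives $\int K\,\mathrm d\overline\xi_n=(f_\nu(s)+o(1))\|K\|_1$. Since $\|K\|_2^2\ge a^2h_n$, applying it to $\varphi$ gives the result. □

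For example, let $f$ be Lipschitz and $p>d+2$. Histograms on arbitrary partitions into boxes with sides of order $(\log n/n)^{1/(d+2)}$ then satisfy $\sup_B|f_n-f|=O((\log n/n)^{1/(d+2)})$ almost surely.

We turn to the proof of Theorem 3.1. At $n=2^k$, Theorem 2.3 bounds the probability of a large deviation in some cell by $C/k$, which is not summable. We shall show that a given part of the covariance can cause such a deviation for only a few values of $k$. Lemma 3.3 quantifies this. Lemma 3.4 deduces a summable bound, with the exact constant, for step functions. Lemma 3.5 passes from dyadic cubes to arbitrary boxes.

The following notation is used throughout, for $k$ large. Let $\omega_k$ be the least number of the form $2^{-j}$ that is at least $w_{2^{k-1}}$, and put
$$H_k=\omega_k^d,\quad \ell_k=\log(1/H_k),\quad s_k=\sqrt{2^kH_k},\quad \tau_k=\sqrt k\,s_k,\quad \lambda_k=s_k/H_k .$$
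By **(W)**, $h_n\le H_k\le Ch_n$ for $2^{k-1}<n\le2^k$, and
$$cH_k\le H_{k+1}\le H_k,\quad ck\le\ell_k\le Ck,\quad s_k^2\ge2^{\kappa k},\quad s_k^{2-p}\le C2^{-\kappa k}H_k. \tag{9}$$

The indices $k$ are grouped into *generations*. Generation $m$ consists of those with $k_m\le k<k_{m+1}$, where $k_m=m^3$. Below, $m$ always denotes the generation of $k$.

The *small cubes* of generation $m$ are the dyadic cubes of side $2^{-m}\omega_{k_{m+1}}$. Their volume $h^*$ is at least $2^{-Cm^2}H_{k_m}$. Fix an integer $c_0$ such that $2^{c_0m^2}h^*\ge2^{m^2}H_{k_m}$ for all large $m$, and set
$$L=2^{k_m-c_0m^2}.$$
Thus $2^{k-Cm^2}\le L\le2^{k-m^2}$. For $x$ in the small cube $Q$, define
$$D(x)=\frac{|S_L(\mathbf 1_Q,0)|+|S_L(0,\mathbf 1_Q)|}{h^*},\qquad T(\lambda)=\frac1L\,\mathbb E\int_B(D(x)-\lambda)_+^2\,\mathrm dx .$$
The point of this construction is that the nonincreasing function $T$ is common to all indices in a generation. Finally, let
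$$e_k=T(2^{-m}\lambda_k)-T(2^{(d+1)m}\lambda_k),\qquad u_k=\sum_{j<2^k}r_j\min(j2^{-k/2},1),\qquad \varepsilon_k=\frac{e_k+u_k}k+\frac1{k^2}.$$

**LEMMA 3.3.** *Under the assumptions of Theorem 3.1, $\sum_k\varepsilon_k<\infty$.*

*Proof.* The sums $\sum_{k>\log_2j}k^{-1}\min(j2^{-k/2},1)$ are bounded in $j\ge1$. Hence $\sum_ku_k/k\le C\sum_jr_j<\infty$.

Next, apply Theorem 2.3 to the small cubes, with $n=L$, $\ell=k_m^2$ and $y=2^{-m-2}\lambda_{k_m}h^*$. This is allowed for large $m$, since $y^2/(Lh^*)\ge2^{m^2-2m-4}$. Using
$$(a+b-4y)_+^2\le2(a-2y)_+^2+2(b-2y)_+^2,$$
we obtain
$$T(2^{-m}\lambda_{k_m})\le C\lambda_{k_m}^2e^{-k_m^2}+C+C(\ell/y)^{p-2}/h^* .$$
The first term tends to zero. As $y\ge2^{-Cm^2}s_{k_m}$, (9) bounds the last one by $2^{Cm^2-\kappa m^3}$. Thus $T(2^{-m}\lambda_{k_m})\le C$.

Since $\lambda_{k+1}\ge\sqrt2\lambda_k$, each real number lies in at most $Cm$ of the intervals $[2^{-m}\lambda_k,2^{(d+1)m}\lambda_k]$ of generation $m$. The sum of the $e_k$ over this generation is therefore at most $Cm$. Consequently $\sum_ke_k/k\le C\sum_mm^{-2}$. □

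**LEMMA 3.4.** *Under the assumptions of Theorem 3.1, fix $\delta\in(0,1)$. The following holds for all large $k$. Let $n\le2^k$ be a positive multiple of $L$, and let $2^{-dm}\le\rho\le1$. Let $\mathcal F$ consist of at most $1/(\rho H_k)$ weights, constant on small cubes and carried by pairwise disjoint sets of volume at most $\rho H_k$. Then, outside an event of probability at most $C\delta^{-2}\rho^{1/2}\varepsilon_k$,*
$$|S_n(\varphi)|\le\sqrt{2nv(\varphi)\ell_k}+2\delta\rho^{1/4}\tau_k\qquad\text{for all }\varphi\in\mathcal F .$$
*If the weights are nonnegative, $|S_n(\varphi)|$ may be replaced by $\max_{j\le n}|S_j(\varphi)|$.*

*Proof.* Put $z=\delta\rho^{1/4}\tau_k/4$. By Markov's inequality and Lemma 2.4, it is enough to prove
$$\sum_{\varphi\in\mathcal F}\mathbb E\Big(|S_n(\varphi)|-\sqrt{2nv(\varphi)\ell_k}-4z\Big)_+\le C\delta^{-1}\rho^{3/4}\tau_k\varepsilon_k. \tag{10}$$

Let $\varphi\in\mathcal F$ have carrier $A$. Split $S_n(\varphi)$ into $n/L$ sums over consecutive blocks of length $L$. Each is dominated by the corresponding sum of the $\zeta_i(A)$. At most $n\min(j/L,1)$ pairs of indices at distance $j$ belong to different blocks, so
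$$\Delta_\varphi\le2n\sum_{1\le j<n}\min(j/L,1)\,(r_j|A|^2+r'_j|A|).$$
For large $k$ we have $L\ge2^{k/2}$ and $L\rho H_k\ge2^{-Cm^2}s_k^2\ge k$. Since the carriers are disjoint,
$$\sum_{\varphi\in\mathcal F}\Delta_\varphi\le C\rho s_k^2(u_k+1/k). \tag{11}$$

By (1) and (4), the variances of the blocks add up to at most $V=nv(\varphi)+C\rho s_k^2/k$. Also, $nv(\varphi)\le C\rho s_k^2$. Choose
$$\ell=\ell_k+2\log(k/\rho),\quad b=2^{-m}\rho s_k,\quad b'=2^{(d+1)m}\rho s_k,\quad y=\sqrt{2V\ell}+2b\ell .$$
As $\ell\le\ell_k+Cm$, for large $k$ we have
$$y\le\sqrt{2nv(\varphi)\ell_k}+C\sqrt\rho\,s_k(\sqrt m+k2^{-m})\le\sqrt{2nv(\varphi)\ell_k}+z\le C\tau_k ,$$
and $z\le(2^m-1)s_k\le b'-b$. By (5) and (8), the term of (10) corresponding to $\varphi$ is at most
$$C\tau_ke^{-\ell}+\frac{4\Delta_\varphi}z+\frac{n(\rho H_k)^2}{Lz}\,\mathbb E\,\psi\Big(\frac{|S_L(\varphi)|}{\rho H_k}\Big), \tag{12}$$
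where $\psi(u)=(u-2^{-m}\lambda_k)_+^2-(u-2^{(d+1)m}\lambda_k)_+^2$.

The function $\psi$ is convex and nondecreasing, and $\psi(0)=0$. Moreover, $|S_L(\varphi)|\le\int_AD$ and $|A|\le\rho H_k$. Jensen's inequality gives
$$\psi\Big(\frac{|S_L(\varphi)|}{\rho H_k}\Big)\le\frac1{\rho H_k}\int_A\psi(D).$$
So the last terms of (12) add up, over $\mathcal F$, to at most $\rho s_k^2e_k/z$. The first terms add up to at most $C\rho\tau_k/k^2$. Together with (11) and $\rho s_k^2/z=4\delta^{-1}\rho^{3/4}\tau_k/k$, this proves (10). □

For an integer $q\ge1$, call the dyadic cubes of side $2^{-q}\omega_k$ the *$q$-cubes*. Let $I_q$ be the union of the $q$-cubes contained in the box $I$. Write
$$\Sigma_k(A)=\max_{n\le2^k}\max\big(|S_n(\mathbf 1_A,0)|,|S_n(0,\mathbf 1_A)|\big).$$

**LEMMA 3.5.** *Under the assumptions of Theorem 3.1, there is a constant $C$ with the following property. For each $q$, almost surely, for all large $k$ and all boxes $I$ with sides at most $\omega_k$,*
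$$\Sigma_k(I\setminus I_q)\le C2^{-q/4}\tau_k.$$

*Proof.* A dyadic box of *shape* $l\in\{0,1,\dots\}^d$ is a product of dyadic intervals of lengths $2^{-l_j}\omega_k\ge2^{-k}$. There are at most $(k+1)^d$ shapes. The boxes of a given shape partition $B$ and have volume $\rho H_k$, with $\rho=2^{-l_1-\dots-l_d}$.

If $\max_jl_j\le m$, Lemma 3.4 applies with $\delta=1/2$ and $n=2^k$. Outside an event of probability at most $C\rho^{1/2}\varepsilon_k$, all boxes $A$ of this shape satisfy
$$\Sigma_k(A)\le C\rho^{1/4}\tau_k. \tag{13}$$

If $\max_jl_j>m$, then $\rho\le2^{-m}$. Use Theorem 2.3 with $n=2^k$, $\ell=k^2$ and $y=s_kk^{-d}$, and then Lemma 2.4. All boxes of this shape satisfy
$$\Sigma_k(A)\le3s_kk^{-d} \tag{14}$$
outside an event whose probability is, by (9), at most $C2^{dk}e^{-k^2}+k^C(2^{-m}+2^{-\kappa k})$.

These probabilities are summable over the shapes and over $k$. So, almost surely, (13) and (14) hold for all large $k$.

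Let $I'$ be the union of the dyadic cubes of side $2^{-k}$ contained in $I$. Each side of $I'$ is a disjoint union of maximal dyadic intervals, at most two of each length. So $I'\setminus I_q$ is a disjoint union of dyadic boxes, at most $2^d$ of each shape, all with $\max_jl_j>q$. Adding (13) and (14) gives
$$\Sigma_k(I'\setminus I_q)\le C2^{-q/4}\tau_k+Cs_k .$$

The set $I\setminus I'$ is covered by $2d$ boxes $J$ with vertices in $2^{-k}\mathbb Z^d$, each having one side equal to $2^{-k}$ and the others smaller than $2\omega_k$. Decompose $J$ in the same way. As $2^{-k}<2^{-m}\omega_k$, only shapes covered by (14) occur, so $\Sigma_k(J)\le Cs_k$. Furthermore, $2^k\mathbb E\zeta_1(J)\le C$. Since the measures are nonnegative, it follows that $\Sigma_k(I\setminus I')\le Cs_k$. The lemma follows because $s_k=o(\tau_k)$. □

*Proof of Theorem 3.1.* Fix $q$ and put $\delta=2^{-q(d+1)}$. The constants $C$ below do not depend on $q$.

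Let $\mathcal G_k$ be the set of weights that are constant on $q$-cubes, take values in $\delta\mathbb Z$, and are carried by a cube of side $\omega_k$ made of $q$-cubes. Group them by their pattern of values and by the position of that cube modulo $\omega_k$. This splits $\mathcal G_k$ into families to which Lemma 3.4 applies with $\rho=1$. The number of families is bounded in $k$.

Let $n'$ range over the multiples of $\delta^22^k$ in $[0,2^k]$. For large $k$ these are multiples of $L$. By Lemmas 3.3 and 3.4 and the Borel–Cantelli lemma, almost surely, for all large $k$ and all $n'$,
$$|S_{n'}(\tilde\varphi)|\le\sqrt{2n'v(\tilde\varphi)\ell_k}+2\delta\tau_k,\qquad\tilde\varphi\in\mathcal G_k. \tag{15}$$

Call $(\mathbf 1_Q,0)$ and $(0,\mathbf 1_Q)$, with $Q$ a $q$-cube, the *elementary* weights. They belong to $\mathcal G_k$. By stationarity and the maximal form of Lemma 3.4, we may also assume that every elementary weight $\varphi$ satisfies
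$$|S_n(\varphi)-S_{n'}(\varphi)|\le C\delta\tau_k,\qquad n'\le n\le n'+\delta^22^k. \tag{16}$$
In particular, $|S_n(\varphi)|\le C\tau_k$ for elementary $\varphi$ and $n\le2^k$.

Now let $2^{k-1}<n\le2^k$ and $\varphi\in\mathcal K(w_n)$, and take the largest $n'\le n$. Define $\varphi^q$ by replacing $I$ with $I_q$ in the representation of $\varphi$. Round the values of $\varphi^q$ towards zero to obtain $\tilde\varphi\in\mathcal G_k$. By Lemma 3.5 and Fubini's theorem,
$$|S_n(\varphi-\varphi^q)|\le C2^{-q/4}\tau_k.$$
Both $\varphi^q-\tilde\varphi$ and $\tilde\varphi$ are linear combinations of at most $2^{qd+1}$ elementary weights, with coefficients bounded by $\delta$ and 1, respectively. Hence, by (16) and the bound following it,
$$|S_n(\varphi^q-\tilde\varphi)|+|S_n(\tilde\varphi)-S_{n'}(\tilde\varphi)|\le C2^{-q}\tau_k .$$
Finally, $|I\setminus I_q|\le C2^{-q}H_k$, so (1) gives $\sqrt{v(\tilde\varphi)}\le\sqrt{v(\varphi)}+C\sqrt{2^{-q}H_k}$. With (15), we conclude that
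$$|S_n(\varphi)|\le\sqrt{2nv(\varphi)\ell_k}+C2^{-q/4}\tau_k .$$
Since $\ell_k\le\log(1/h_n)$, $\tau_k\le C\sqrt{nh_n\log n}$ and $q$ is arbitrary, the theorem is proved. □

## 4. Distribution of the Maximal Deviation

This section concerns the estimation of an intensity. We take $\eta_i=0$ and assume:

**(S)** the $\xi_i$ are simple point processes, $c|A|\le\nu(A)\le C|A|$, and **(A2)** holds with $r_j'=0$ for $j\ge1$.

Then $\sum_{i\le n}\xi_i$ is simple, **(A3)** holds for every $p$, and $v_n(\mathbf 1_A,0)=n\nu(A)$.

Let $\Pi_n$ be a nonrandom partition of $B$ into Borel sets of equal volume $h=h_n$. For $I\in\Pi_n$ define
$$W_I=\sum_{i=1}^n\xi_i(I),\qquad\lambda_I=n\nu(I),\qquad Z_I=\frac{W_I-\lambda_I}{\sqrt{\lambda_I}} .$$
Let $\Phi$ be the standard normal distribution function. Put $\overline u_n=\sum_jr_j\min(j/n,1)$, which tends to zero.

**THEOREM 4.1.** *Suppose the stationary associated sample satisfies* **(S)**, *and $n^{-1+\kappa}\le h_n\le n^{-\kappa}$ for some $\kappa>0$ and all large $n$. Let $t=t_n$ satisfy $(1-\Phi(t_n))/h_n\to\theta\in(0,\infty)$.*

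*(a) Uniformly in $I\in\Pi_n$, both $\mathbb P(Z_I>t_n)$ and $\mathbb P(Z_I<-t_n)$ equal $(\theta+o(1))h_n$. Moreover,*
$$\liminf_{n\to\infty}\mathbb P\Big(\max_IZ_I\le t_n\Big)\ge e^{-\theta},\qquad\liminf_{n\to\infty}\mathbb P\Big(\min_IZ_I\ge-t_n\Big)\ge e^{-\theta}.$$

*(b) For each $\varepsilon\in(0,1)$, $\mathbb P\big(\max_IZ_I\ge(1-\varepsilon)\sqrt{\log(1/h_n)}\big)\to1$.*

*(c) Suppose further that $\overline u_n=O(h_n^{1+\kappa'})$ for some $\kappa'>0$, which is the case if $\sum jr_j<\infty$. Then*
$$\mathbb P\Big(\max_I|Z_I|\le t_n\Big)\longrightarrow e^{-2\theta}.$$

By (a), solving $|Z_I|\le t_n$ for $\lambda_I$ gives simultaneous confidence intervals of asymptotic level at least $2e^{-\theta}-1$. No knowledge of the $r_j$ is needed. For partitions into cubes satisfying **(W)**, Theorem 3.1 and (b) show that, almost surely,
$$\frac1{\sqrt2}\le\limsup_{n\to\infty}\frac{\max_I|Z_I|}{\sqrt{2\log(1/h_n)}}\le1 .$$
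Under the condition in (c) the value is 1, so the constant in Theorem 3.1 cannot be lowered. We do not know whether (c) holds under summability alone.

The proof uses two lemmas. The first controls a bounded number of blocks. The second is the Stein–Chen form of association, and gives an error $O(h)$ per cell, which we then improve to $o(h)$. Note that $t^2\sim2\log(1/h)$. We drop the index $I$ when possible and write $\tau=t\sqrt\lambda$.

**LEMMA 4.2.** *Under the assumptions of Theorem 4.1, for each $\beta\in(0,1)$ there is an integer $R$ with the following property. Split $\{1,\dots,n\}$ into $R$ consecutive blocks of lengths $n_a\le2n/R$. Let $W_a$ be the number of points in $I$ during block $a$, and put $\lambda_a=\mathbb EW_a$ and $X_a=W_a-\lambda_a$. Then, for large $n$,*
$$\sum_a\mathbb E(|X_a|-\beta\tau)_+^2\le Cnh^2,\qquad\sum_{a\ne a'}\operatorname{Cov}(X_{a,I},X_{a',J})\le CRnh^2\overline u_n\quad(I,J\in\Pi_n).$$

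*Proof.* Apply Theorem 2.3 to each block, with $y=\beta\tau/2$ and $\ell=2\log(1/h)$. Its condition holds once $R\ge C\beta^{-2}$. We have $y^2e^{-\ell}=o(nh^2)$, and $(\ell/y)^{p-2}=o(h)$ if $p$ is fixed large enough in terms of $\kappa$. This gives the first bound.

The second holds because at most $\min(Rj,n)$ pairs of indices at distance $j$ belong to different blocks. □

For a Lipschitz function $G$ on the positive integers, put
$$\nabla G(w)=G(w+1)-G(w),\qquad\mathcal D_W(G)=\mathbb E[WG(W)-\lambda G(W+1)].$$
Let $\pi$ be the Poisson distribution with mean $\lambda$. For any set $F$ of nonnegative integers, the solution $g$ of
$$wg(w)-\lambda g(w+1)=\mathbf 1_F(w)-\pi(F),\qquad w\ge0, \tag{17}$$
satisfies $|g|\le C\lambda^{-1/2}$ and $|\nabla g|\le\lambda^{-1}$ ([1], Lemma 1.1.1). Clearly $\mathcal D_W(g)=\mathbb P(W\in F)-\pi(F)$.

**LEMMA 4.3.** *Under* **(S)**, *if $|\nabla g|\le\nabla G$ then $|\mathcal D_W(g)|\le\mathcal D_W(G)$. In particular,*
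$$|\mathcal D_W(g)|\le Cnh^2\sup|\nabla g|,\qquad\sup_F|\mathbb P(W\in F)-\pi(F)|\le Ch. \tag{18}$$
*The same holds for each $W_a$, with $n_a$ and $\lambda_a$ in place of $n$ and $\lambda$.*

*Proof.* By linearity, it suffices to show that $\mathcal D_W(G)\ge0$ for nondecreasing $G$. Let $W^Q$ count the points in $I\cap Q$, for dyadic cubes $Q$ of a given side. By association,
$$\sum_Q\mathbb E[W^QG(W-W^Q+1)]\ge\sum_Q\mathbb EW^Q\;\mathbb EG(W-W^Q+1).$$
Let the side tend to zero. Almost surely, all the $W^Q$ are eventually at most 1, so the left side tends to $\mathbb E[WG(W)]$ by dominated convergence. The right side tends to $\lambda\mathbb EG(W+1)$, since $\sum_Q(\mathbb EW^Q)^2\to0$.

For (18), note that $G(w)=w$ gives $\mathcal D_W(G)=\operatorname{Var}W-\lambda\le Cnh^2$, by (4). □

*Proof of Theorem 4.1.* (a) Each of the two events, or its complement, has the form $\{W\ge x_0\}$, where $x_0$ is an integer and $\big||x_0-\lambda|-\tau\big|\le1$. For $F=[x_0,\infty)$, the solution of (17) is
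$$g(w+1)=\begin{cases}\dfrac{\pi(F)}\lambda\displaystyle\sum_{j\ge0}\frac{w(w-1)\cdots(w-j+1)}{\lambda^j},&w\le x_0-1,\\[3mm]\dfrac{1-\pi(F)}\lambda\displaystyle\sum_{j\ge1}\frac{\lambda^j}{(w+1)\cdots(w+j)},&w\ge x_0-1.\end{cases}$$
Thus $g$ is convex and nondecreasing up to $x_0$, and convex and nonincreasing from $x_0$ on. It follows that $|\nabla g(w)|\le C\lambda^{-1/2}/|w-x_0|$ for $w\ne x_0$.

Fix $\delta\in(0,1/20)$. Take a smooth function $U$ with $0\le U'\le1$, $U'=1$ on $[-2,2]$ and $U'=0$ outside $[-3,3]$, and put
$$G(x)=\delta\tau\,U\Big(\frac{x-x_0}{\delta\tau}\Big).$$
Then $|\nabla g|\le\lambda^{-1}\nabla G+C/(\delta t\lambda)$, and Lemma 4.3 gives
$$|\mathbb P(W\in F)-\pi(F)|\le\lambda^{-1}\mathcal D_W(G)+Ch/(\delta t). \tag{19}$$

We have $\mathcal D_W(G)=\mathbb E\chi(W)$ with $\chi(x)=xG(x)-\lambda G(x+1)$, and
$$\chi''(x)=2G'(x)+(x-\lambda)G''(x)-\lambda\big(G''(x+1)-G''(x)\big).$$
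As a function of $(x-x_0)/(\delta\tau)$, this is supported in $[-4,4]$ and is bounded, with its first two derivatives, by a constant $C_\delta$. It is therefore the Fourier transform of a measure whose total variation is bounded in terms of $\delta$ alone.

Take the blocks of Lemma 4.2 with $\beta=1/4$, so that $R$ does not depend on $\delta$. Let $W_a^*$ be independent copies of the $W_a$, with sum $W^*$. By Lemma 2.1 and $\overline u_n\to0$,
$$\mathcal D_W(G)=\mathbb E\chi(W^*)+o(nh^2)=\sum_a\mathcal D_{W_a}(G_a)+o(nh^2),$$
where $G_a(x)=\mathbb EG(x+W^*-W_a^*)$.

Suppose $|x-\lambda_a|\le\tau/2$. Then $G'(x+W^*-W^*_a)$ vanishes unless $W^*-W_a^*$ is at distance at least $\tau/4$ from its mean. Chebyshev's inequality gives $G_a'(x)\le C/t^2$.

Write $G_a=G_{a,1}+G_{a,2}$, where $G_{a,2}$ is the primitive of $G_a'\mathbf 1_{\{|x-\lambda_a|>\tau/2\}}$ that vanishes at $\lambda_a$. By (18), $\mathcal D_{W_a}(G_{a,1})\le Cnh^2/t^2$. The function $G_{a,2}$ is nondecreasing and bounded by $6\delta\tau$ in absolute value, so
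$$\begin{aligned}\mathcal D_{W_a}(G_{a,2})&\le\mathbb E[X_aG_{a,2}(W_a)]\\&\le6\delta\tau\,\mathbb E\big[|X_a|\mathbf 1_{\{|X_a|>\tau/2\}}\big]\le48\delta\,\mathbb E(|X_a|-\tau/4)_+^2 .\end{aligned}$$

By Lemma 4.2, $\mathcal D_W(G)\le(C\delta+o(1))nh^2$. As $\delta$ is arbitrary, (19) shows that $\mathbb P(W\in F)-\pi(F)=o(h)$, uniformly in $I$.

By Cramér's theorem ([18], Chapter VIII), both tails of a standardized Poisson variable at level $t=o(\lambda^{1/6})$ are asymptotic to $1-\Phi(t)$. This proves the first assertion. The others follow because, by association, $\mathbb P(\max_IZ_I\le t)\ge\prod_I\mathbb P(Z_I\le t)$, and likewise for the minimum.

(b) Let $t'=(1-\varepsilon)\sqrt{\log(1/h)}$ and $N=\sum_I\min((Z_I-t')_+,1)$. By (18) and Cramér's theorem,
$$\mathbb EN\ge h^{-1+(1-\varepsilon)^2/2+o(1)}-C.$$
By (2) and (4), $\operatorname{Var}N\le C/h$. Chebyshev's inequality gives $\mathbb P(N=0)\to0$.

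(c) Take the blocks of Lemma 4.2 with $\beta=1/20$. Let $T_{a,I}$ be the nearest point to $X_{a,I}/\sqrt{\lambda_I}$ in $[-t/10,t/10]$, and put $\tilde Z_I=\sum_aT_{a,I}$. By that lemma, $\mathbb P(\tilde Z_I\ne Z_I)\le Ch/t^2$. So it suffices to treat the $\tilde Z_I$, and these satisfy (a).

Let $\psi$ be smooth, odd and nondecreasing, equal to 0 on $[0,t]$ and to 1 on $[t+t^{-2},\infty)$, with $j$th derivative $O(t^{2j})$. Since (a) also applies to $t+t^{-2}$,
$$\mathbb P\Big(\max_I|\tilde Z_I|\le t\Big)=\mathbb E\prod_I(1-|\psi(\tilde Z_I)|)+o(1),\qquad\prod_I(1-\mathbb E|\psi(\tilde Z_I)|)\to e^{-2\theta}.$$
Any partial product of the $1-|\psi(\tilde Z_I)|$ is dominated by the corresponding sum of the $\psi(\tilde Z_I)$. Removing one factor at a time by (2), we are left to prove that
$$\operatorname{Cov}(\psi(\tilde Z_I),\psi(\tilde Z_J))=o(h^2),\qquad\text{uniformly in }I\ne J. \tag{20}$$

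As $|\tilde Z_I|\le Rt$, we may cut $\psi$ off smoothly outside that range and write $\psi(x)=\int e^{\mathrm iux}\hat\psi(u)\,\mathrm du$ there, with $\int(1+u^2)|\hat\psi|\le t^C$. Apply (3) to the variables $uT_{a,I}+u'T_{a,J}$. For these, Lemma 4.2 gives $\Delta\le C(u^2+u'^2)h\overline u_n$. So making the $R$ pairs $(T_{a,I},T_{a,J})$ independent of one another changes the covariance in (20) by at most $t^Ch\overline u_n=o(h^2)$. We assume from now on that they are independent. The $2R$ variables are still associated.

The variable $\psi(\tilde Z_I)$ is dominated by $Cte^{-t^2}\sinh(t\tilde Z_I)$. By (2), the covariance in (20) is at most
$$h^{4+o(1)}\max_{\pm,\pm}\big|\operatorname{Cov}(e^{\pm t\tilde Z_I},e^{\pm t\tilde Z_J})\big| . \tag{21}$$
For a single block, (2) and **(A2)** give
$$|\operatorname{Cov}(e^{\pm tT_{a,I}},e^{\pm tT_{a,J}})|\le Ct^2e^{t^2/5}h=h^{3/5+o(1)}.$$
Comparison with the Poisson distribution through (18) gives
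$$\mathbb Ee^{\pm tT_{a,I}}\le1+e^{(1+o(1))t^2n_a/(2n)}+Che^{t^2/10}\le3e^{(1+o(1))t^2n_a/(2n)} .$$
These last bounds exceed 1, and their product over $a$ is $h^{-1+o(1)}$. Expanding the product over the $R$ independent blocks, the maximum in (21) is at most $h^{3/5-2+o(1)}$. So (21) is at most $h^{13/5+o(1)}$, which proves (20). □

## 5. Two Counterexamples

The next result shows that, on the scale $r_j=O(j^{-\alpha})$, the range $\alpha>1$ covered by Theorem 3.1 cannot be enlarged. It also shows that the averaged condition used in [12] for identically distributed samples cannot replace stationarity.

**THEOREM 5.1.** *Let $d=1$. For $2^{k-1}<n\le2^k$, let $\Pi_n$ consist of the dyadic intervals of length $h_n=2^{-\lfloor k/2\rfloor}$. There are associated sequences of identically distributed simple point processes, with constant intensity and without common points, such that almost surely*
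$$\limsup_{n\to\infty}\ \max_{I\in\Pi_n}\frac{S_n(\mathbf 1_I,0)}{\sqrt{nh_n\log n}}=\infty .$$
*The sequence may be chosen to have either one of the following properties.*

*(i) It is stationary, and satisfies the inequality in* **(A2)** *with $r_j=o(1/j)$ and $r_j'=0$ for $j\ge1$.*

*(ii) For all $n$, $A$ and $A'$, $\ \frac1n\sum_{i,j\le n}\operatorname{Cov}(\xi_i(A),\xi_j(A'))\le C|A||A'|+C|A\cap A'|$.*

*Proof.* For $k\ge3$, now put
$$H_k=2^{-\lfloor k/2\rfloor},\quad\tau_k=\sqrt{k2^kH_k},\quad q_k=\frac1{k\log k},\quad a_k=\frac{(\log k)^{1/4}\tau_k}{2^kH_k}.$$
To each $k$ and each dyadic interval $I$ of length $H_k$, attach an independent Poisson process $P_{k,I}$ on $\mathbb R$ of rate $q_kH_k2^{-k}$. Let $V_{k,I}(i)=P_{k,I}((i-2^{k+1},i])$, a Poisson variable with mean $2q_kH_k\le1/2$.

Given all these processes, let the $\xi_i$ be independent Poisson processes on $B$ with intensities
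$$1+\sum_{k,I}a_kV_{k,I}(i)\,\mathbf 1_I(x).$$
The sequence is stationary, and its mean intensity is finite and constant. It is associated, being a Cox process directed by an associated random measure (see Last et al. [14], Example 5.7, and [13] for the association of Poisson processes). Since $a_k^2q_kH_k=2^{-k}(\log k)^{-1/2}$, we may take
$$r_j=\sum_{k:\,2^{k+1}>j}2^{1-k}(\log k)^{-1/2}=o(1/j).$$

Let $E_k$ be the event that some $P_{k,I}$ has a point in $(-2^k,0]$. These events are independent and have probabilities $1-e^{-q_k}$, so infinitely many occur almost surely. On $E_k$, take the first such $I$. Then $V_{k,I}(i)\ge1$ for $1\le i\le2^k$.

Condition on all the processes of level $k$. On $E_k$, the variable $S_{2^k}(\mathbf 1_I,0)$ has conditional mean
$$M\ge\tfrac12a_kH_k\sum_{i\le2^k}V_{k,I}(i)\ge\tfrac12(\log k)^{1/4}\tau_k.$$
Its conditional variance is at most $2M+C2^kH_k+Ck2^kH_k^2$. By Chebyshev's inequality, it falls below $M/2$ with conditional probability at most $C/k$. As $\sum q_k/k<\infty$, almost surely this happens on only finitely many of the $E_k$. This proves the statement in case (i).

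For (ii), keep $V_{k,I}(i)$ for $i\le2^k$, and replace it for $i>2^k$ by independent variables with the same Poisson distribution. The $\xi_i$ remain associated and identically distributed, and the preceding argument is unchanged. The off-diagonal density of $\frac1n\sum_{i,j\le n}\operatorname{Cov}(\xi_i,\xi_j)$ is now at most
$$\sum_k2^{1-k}\Big(1+\frac{\min(n,2^k)^2}n\Big)\le C,$$
and the density of its diagonal part is the constant intensity. □
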